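# Exact Classification by Superpositions of a Hard Limiter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which subsets of $\mathbb R^n$ are exactly the decision regions of neural networks with one hidden layer of hard limiters (threshold units). Such a region must be polyhedral. We show that a polyhedral set qualifies if and only if an explicit finite system of linear inequalities is solvable. Neither general position nor boundedness is assumed. For rational data the question is therefore decidable, in polynomial time when $n$ is fixed. For regions in a square, with boundary points ignored, three known obstructions turn out to be the only ones. In $\mathbb R^3$ we construct regions bounded by $O(k)$ planes, with polynomially bounded integer coefficients, that one hidden layer can implement exactly, but only with more than $2^k$ nodes. Two hidden layers need $O(k)$ nodes.

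**Key words.** Neural networks, Decision regions, Threshold units, Hyperplane arrangements.

## 1. Introduction

A neural network with input $x\in\mathbb R^n$ and one hidden layer computes a sum

$$G(x)=\sum_{j=1}^N\alpha_j\,\sigma(y_j^{\mathrm T}x+\theta_j),\tag{1}$$

where $y_j\in\mathbb R^n$ and $\alpha_j,\theta_j\in\mathbb R$. Its *decision region* is $\{x:G(x)>0\}$. Except in Section 4, the activation function in our results is the hard limiter

$$\sigma(z)=\begin{cases}1&\text{for } z\ge0,\\0&\text{for } z<0,\end{cases}$$

and we call (1) a *network* with $N$ nodes. The weights and the number of nodes are unrestricted.

Cybenko [C] proved that sums (1) with a continuous sigmoidal activation are dense in the continuous functions on $I_n=[0,1]^n$. He also showed, for these activations and for the hard limiter, that every measurable region of the cube can be classified correctly outside a set of arbitrarily small measure. His work was motivated by the question of which regions one hidden layer can implement, and it ends by asking how many nodes are needed. We study both questions for the hard limiter when no exceptional set is allowed.

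Every decision region of (1) is *polyhedral*, that is, a finite Boolean combination of half-spaces. Two hidden layers implement every polyhedral set (see [KCB]), but one does not [GC]. If the hyperplanes of the hidden nodes are prescribed, finding the $\alpha_j$ is a linear program. The difficulty is that a network may need many hyperplanes that form no part of the boundary of its region, and neither their number nor their positions are known in advance.

Makhoul *et al.* [MSJ] gave an early geometric analysis of exactly implementable regions. Zwietering *et al.* [ZAW] found some necessary conditions and some sufficient ones. Gibson [G] characterized the implementable bounded planar regions whose lines are in general position, and [SGM] continued this study in higher dimensions. Brightwell *et al.* [BKP] solved the planar problem locally, near a multiple intersection point and near infinity. They also discovered a nonlocal obstruction, the critical cycle, and left open whether there are others. A related problem for rectifier networks is studied in [STW]. We know of no earlier criterion that covers all polyhedral sets, even in the plane, and of no earlier proof that the problem is decidable.

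Our main result, Theorem 2, is such a criterion in every dimension. It uses only the hyperplanes that define the region, and it shows that implementability depends only on their combinatorial pattern. Theorem 4 completes the list of obstructions for regions in a square, with boundary points ignored. There, a number of nodes polynomial in the number of lines and the magnitude of their integer coefficients suffices whenever any number does. Theorem 5 shows that in three dimensions the number can be exponential. Exponential gaps between one and two hidden layers are known for approximation in growing dimension [ES]. The gap here is for exact classification in a fixed dimension.

The proof goes as follows. We probe a network at finitely many places, each reached by starting at a vertex, moving a very short way along an edge, a much shorter way into a two-dimensional face, and so on. The value found is a sum with one contribution from each move, and reversing a move reverses its contribution. This gives necessary linear conditions. Conversely, we interpolate any solution of these conditions by a discontinuous function. Möbius inversion splits that function into odd continuous functions on spheres of various dimensions, and a spherical version of Cybenko's theorem approximates each piece uniformly. The idea of fixing the jumps first and then approximating a continuous correction is due to Gibson [G]. Here a correction is made around every intersection of hyperplanes.

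Section 2 proves the underlying approximation theorem. Section 3 applies it to decision regions and node counts. Section 4 treats other activation functions, and Section 5 is a summary.

## 2. Main Results

Throughout, $C$ denotes a constant that depends only on $n$ and may change from line to line. We put $\operatorname{sgn}0=0$ and write $[\,\cdot\,]$ for the indicator of a condition. Constants, signs of affine functions, and indicators of hyperplanes and of open or closed half-spaces are networks with at most three nodes.

Let $V=\mathbb R^{n+1}$ and identify $x$ with $(x,1)$, so that affine functions become linear forms. Fix linear forms $\ell_1,\dots,\ell_m$ of Euclidean norm one, including the $n+1$ coordinates. They have *height at most $h$* if each is proportional to a form with integer coefficients of absolute value at most $h$.

A *cell* is a maximal nonempty subset of $\mathbb R^n$ on which all the signs $\operatorname{sgn}\ell_i$ are constant. Cells may have any dimension. Any finitely many polyhedral sets are unions of cells for a suitable choice of forms.

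A *flat* is an intersection of kernels of some of the $\ell_i$. Both $V$ and $\{0\}$ are flats. Put $Z(F)=\{i:\ell_i|_F=0\}$. The smallest flat containing two flats $E$ and $E'$ is written $E\vee E'$, and $Z(E\vee E')=Z(E)\cap Z(E')$.

If $F\subset F'$ are flats with $\dim F'=\dim F+1$, then $F'\setminus F$ has two components, $R$ and $-R$. We call $R$ a *half-flat* with *base* $F$ and *span* $\langle R\rangle=F'$.

**Definition.** A *flag* is a sequence $\Phi=(R_1,\dots,R_k)$, $k\ge1$, of half-flats such that $R_i$ has base $F_{i-1}$ and span $F_i$, where $\{0\}=F_0\subset F_1\subset\dots\subset F_k$.

Choose $r_i\in R_i$ and put $v_\eta=r_1+\eta r_2+\dots+\eta^{k-1}r_k$. The vectors $r_1,\dots,r_i$ span $F_i$. Hence, for any linear form $y$ and all sufficiently small $\eta>0$,

$$\operatorname{sgn}y(v_\eta)=\sum_{i=1}^k\,[\,y|_{F_{i-1}}=0\,]\operatorname{sgn}y(r_i).\tag{2}$$

At most one term is nonzero, and all vanish exactly when $y|_{F_k}=0$. The right side does not depend on the choice of the $r_i$. We say that $\Phi$ *ends at* a cell if the signs of $\ell_1(v_\eta),\dots,\ell_m(v_\eta)$ are those of the cell. For example, a flag ending at a bounded open cell of the plane consists of a vertex, a half-line issuing from it, and one side of that line.

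A maximal chain of flats is determined by $n$ successive choices of a form. So there are at most $Cm^n$ flats, half-flats and flags.

**Definition.** A *labeling* $\Lambda$ assigns a real number $s(F)$ to each flat and a real number $t(R)$ to each half-flat, subject to $t(-R)=-t(R)$. Its value on a flag is

$$\Lambda(\Phi)=t(R_1)+\dots+t(R_k)+s(F_k).$$

**Theorem 1.** (a) *For every network $G$ there is a labeling $\Lambda$ such that, whenever a flag $\Phi$ ends at a cell, $\Lambda(\Phi)$ is a value taken by $G$ on that cell.*

(b) *For every labeling $\Lambda$ and every $\varepsilon>0$ there is a network $G$ such that, for all $x\in\mathbb R^n$,*

$$\min_\Phi\Lambda(\Phi)-\varepsilon<G(x)<\max_\Phi\Lambda(\Phi)+\varepsilon,$$

*where $\Phi$ ranges over the flags ending at the cell of $x$. If the forms have height at most $h$, all labels have absolute value at most $W$, and $\varepsilon\le W$, then $(mhW/\varepsilon)^C$ nodes suffice.*

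**Proof.** (a) Write $G(v)=\sum\alpha_j\sigma(y_j(v))$ with linear forms $y_j$ on $V$. For a flat $F$, a half-flat $R$ with base $F$, and any $r\in R$, put

$$t(R)=\tfrac12\sum_j\alpha_j[\,y_j|_F=0\,]\operatorname{sgn}y_j(r),\qquad s(F)=\tfrac12\sum_j\alpha_j\bigl(1+[\,y_j|_F=0\,]\bigr).$$

This is a labeling. Since $2\sigma(z)=1+[z=0]+\operatorname{sgn}z$, formula (2) gives $G(v_\eta)=\Lambda(\Phi)$ for small $\eta$. If $\Phi$ ends at a cell, then $v_\eta$ is a positive multiple of a point of that cell. This proves (a).

(b) Let $W$ bound the labels. We proceed in five steps.

*Step 1: partitions of unity.* Let $F\ne V$ be a flat and let $d_F(v)$ be the distance from $v$ to $F$. If $R$ has base $F$ and $i\in Z(F)\setminus Z(\langle R\rangle)$, then $\ell_i$ has a constant sign $e_i(R)=\pm1$ on $R$. For $v\notin F$ put

$$\rho_R(v)=\frac{1}{d_F(v)}\min\{e_i(R)\ell_i(v):i\in Z(F)\setminus Z(\langle R\rangle)\}.$$

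Define $\delta>0$ by letting $(2n+2)\delta$ be the least value of $|\ell_i(r)|$ over all such $F,R,i$, where $r$ is the unit vector in $R\cap F^\perp$. For forms of height at most $h$, Cramer's rule gives $\delta\ge(2h)^{-C}$. We claim that

$$\text{for every }v\notin F\text{, some }R\text{ with base }F\text{ has }\rho_R(v)\ge2\delta.\tag{3}$$

We may assume $v\in F^\perp$. Consider the polyhedral cone of all $u\in F^\perp$ such that $\operatorname{sgn}\ell_i(u)\in\{0,\operatorname{sgn}\ell_i(v)\}$ for $i\in Z(F)$. It contains no line. So $v$ is a nonnegative combination of at most $n+1$ unit vectors on its extreme rays, and one of them, $r$, has coefficient at least $|v|/(n+1)$. The line through $r$ is cut out of $F^\perp$ by some equations $\ell_i=0$ with $i\in Z(F)$. Hence $R=F+(0,\infty)r$ is a half-flat. None of these $\ell_i$ changes sign on the cone, so $e_i(R)\ell_i(v)\ge|v|\,|\ell_i(r)|/(n+1)$ whenever $\ell_i(r)\neq0$. This proves (3).

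With sums taken over the half-flats with base $F$, the functions

$$\lambda_R=\frac{(\rho_R-\delta)_+}{\sum_{R'}(\rho_{R'}-\delta)_+}$$

form a partition of unity on $V\setminus F$. The denominator is at least $\delta$, and $\lambda_{-R}(-v)=\lambda_R(v)$.

*Step 2: an interpolating function.* Define functions $g_F$ on $V$ by induction on the codimension of $F$. Put $g_F=0$ on $F$, and

$$g_F(v)=\sum_{R\text{ with base }F}\lambda_R(v)\bigl(t(R)+g_{\langle R\rangle}(v)\bigr)\qquad\text{for }v\notin F.\tag{4}$$

By induction, $g_F$ is odd, positively homogeneous of degree zero, invariant under translation by $F$, and bounded by $W\operatorname{codim}F$. Let $F(v)$ be the smallest flat containing $v$, and put

$$u(v)=g_{\{0\}}(v)+s(F(v)).$$

Fix $v=(x,1)$. Expanding (4) repeatedly writes $g_{\{0\}}(v)$ as a convex combination of sums $t(R_1)+\dots+t(R_k)$, taken over flags with $v\in F_k$ and $\rho_{R_i}(v)>0$ for every $i$.

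Each such flag ends at the cell of $x$. Indeed, if $j\in Z(F_k)$, then $\ell_j(v)=\ell_j(v_\eta)=0$. Otherwise let $i$ be the first index with $j\notin Z(F_i)$. Then $\ell_j(v_\eta)$ has sign $e_j(R_i)$ by (2), and so does $\ell_j(v)$ because $\rho_{R_i}(v)>0$. This also shows that $F_k=F(v)$.

Thus $u(v)$ is a convex combination of the values $\Lambda(\Phi)$ of flags ending at the cell of $x$. It remains to approximate $u$ uniformly by networks.

*Step 3: comparison of the $g_F$.* Write

$$\operatorname{lip}f(v)=\limsup_{v'\to v}\frac{|f(v')-f(v)|}{|v'-v|}.$$

We claim that there is $K\le(m/\delta)^C$ with the following property. If $F\subset E$ are flats and $|\ell_i(v)|\ge\gamma>0$ for all $i\in Z(F)\setminus Z(E)$, then

$$\operatorname{lip}(g_F-g_E)(v)\le KW/\gamma.\tag{5}$$

We prove this with a constant $K_c$ by induction on $c=\operatorname{codim}F$, starting from $K_0=0$. The case $E=F$ is trivial. Otherwise $d_F(v)\ge\gamma$, and near $v$ we have

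$$g_F-g_E=\sum_R\lambda_Rb_R,\qquad b_R=t(R)+g_{\langle R\rangle}-g_E,\qquad |b_R|\le(2n+2)W.$$

The increment of this sum from $v$ to $v'$ is

$$\sum_R\bigl(\lambda_R(v')-\lambda_R(v)\bigr)b_R(v')+\sum_R\lambda_R(v)\bigl(b_R(v')-b_R(v)\bigr).$$

Let $M$ be the number of half-flats. Since $\operatorname{lip}\rho_R(v)\le2/\gamma$, we have $\sum_R\operatorname{lip}\lambda_R(v)\le4M/(\delta\gamma)$. This controls the first sum.

In the second sum only terms with $\lambda_R(v)>0$ occur. For such a term put $E'=\langle R\rangle$ and $J=E\vee E'$, so that

$$b_R=t(R)+(g_{E'}-g_J)-(g_E-g_J).$$

An index in $Z(E')\setminus Z(J)$ lies in $Z(F)\setminus Z(E)$, so it has $|\ell_i(v)|\ge\gamma$. An index in $Z(E)\setminus Z(J)$ lies in $Z(F)\setminus Z(E')$, so it has $|\ell_i(v)|\ge\delta\gamma$, because $\rho_R(v)>\delta$. Both $E$ and $E'$ have codimension less than $c$. Hence $\operatorname{lip}b_R(v)\le2K_{c-1}W/(\delta\gamma)$. We may take $K_c=(8(n+1)M+2K_{c-1})/\delta$, which increases with $c$, and (5) follows.

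*Step 4: decomposition into continuous pieces.* Let $\mu$ be the Möbius function of the flats ordered by inclusion. Thus $\sum_{F\subset E\subset J}\mu(F,E)=[F=J]$, the sum being over $E$. Its values are bounded by the number of chains of flats, hence by $m^C$. Put

$$f_F=\sum_{E\supset F}\mu(F,E)g_E,\qquad\text{so that}\qquad g_{\{0\}}=\sum_Ff_F.$$

Each $f_F$ is odd, positively homogeneous of degree zero, invariant under translation by $F$, and zero on $F$.

Let $F\neq V$ and let $v$ be a unit vector in $F^\perp$. Choose $R$ by (3) and put $E'=\langle R\rangle$. For every flat $J\supset E'$,

$$\sum_{E\supset F,\;E\vee E'=J}\mu(F,E)=0.$$

This is Weisner's identity [St]. It follows by induction on $J$, since the corresponding sum over $E\vee E'\subset J$ is the sum over $F\subset E\subset J$, which vanishes. Consequently

$$f_F=\sum_{E\supset F}\mu(F,E)\,(g_E-g_{E\vee E'}).$$

We have $Z(E)\setminus Z(E\vee E')\subset Z(F)\setminus Z(E')$, so (5) applies to every difference with $\gamma=\delta$. Therefore $\operatorname{lip}f_F(v)\le(m/\delta)^CW$ at every point of the unit sphere of $F^\perp$. On that sphere, $f_F$ has supremum norm and Lipschitz constant at most $(m/\delta)^CW$.

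By Lemma 1 below, $f_F$ is uniformly approximable on this sphere by sums $\sum\alpha_j\operatorname{sgn}(y_j^{\mathrm T}v)$ with $y_j\in F^\perp$. These sums have the same invariances as $f_F$ and vanish on $F$. So the approximation holds on all of $V$.

*Step 5: the labels of flats.* Möbius inversion gives

$$s(F(v))=\sum_F\beta_F[v\in F],\qquad\beta_F=\sum_{E\supset F}\mu(F,E)s(E).$$

The term $F=V$ is constant. If $F$ has codimension $d\ge1$, choose $y_1,\dots,y_L\in F^\perp$ so that any $d$ of them are independent. The network $L^{-1}\sum_j[y_j^{\mathrm T}v=0]$ equals $1$ on $F$ and lies in $[0,n/L]$ elsewhere. So $[v\in F]$ is uniformly approximable too.

We have written $u$ as a sum of at most $Cm^n$ approximable functions. Dividing the error $\varepsilon/2$ equally among them proves (b). The node count follows from Lemma 1 and the bounds on $\delta$ and $\mu$. ∎

The lemma just used is a quantitative spherical counterpart of Cybenko's theorem. Its ingredients are classical, and the sampling argument is of the kind used by Barron [B].

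**Lemma 1.** *Let $1\le d\le n+1$. Let $f$ be an odd function on the unit sphere of $\mathbb R^d$ whose supremum norm and Lipschitz constant are at most $K$. For $0<\varepsilon\le K$ there is a sum $\sum_{j=1}^N\alpha_j\operatorname{sgn}(y_j^{\mathrm T}v)$, with $N\le(2K/\varepsilon)^C$, that is within $\varepsilon$ of $f$ at every point of the sphere.*

**Proof.** For $d=1$ a single term is exact. Let $d\ge2$. Jackson's theorem on the sphere [R] gives a polynomial $p$ of degree $D\le CK/\varepsilon$ with $|f-p|\le\varepsilon/2$. Replacing $p$ by its odd part, we may assume that it is a sum of spherical harmonics of odd degrees.

Let $dy$ be normalized surface measure. By the Funk–Hecke formula [Gr, Section 3.4], a spherical harmonic $Y$ of odd degree $k$ satisfies $\int\operatorname{sgn}(y^{\mathrm T}v)Y(y)\,dy=b_kY(v)$, where $b_1>0$ and

$$|b_k|=b_1\,\frac{1\cdot3\cdots(k-2)}{(d+1)(d+3)\cdots(d+k-2)}\ge C^{-1}k^{-d/2}.$$

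Hence $p(v)=\int\operatorname{sgn}(y^{\mathrm T}v)q(y)\,dy$ for some $q$ with $\|q\|_1\le\|q\|_2\le CD^{d/2}K$. We may assume $q\neq0$.

Draw $y_1,\dots,y_N$ independently with density $|q|/\|q\|_1$, and put $\alpha_j=\|q\|_1\operatorname{sgn}q(y_j)/N$. The sets $\{y:q(y)y^{\mathrm T}v>0\}$, $v\in\mathbb R^d$, have Vapnik–Chervonenkis dimension at most $d$. By [VC], for some draw the empirical frequencies of all these sets are within $C\sqrt{(\log N)/N}$ of their probabilities. Applying this to $v$ and $-v$ shows that the sum is within $C\|q\|_1\sqrt{(\log N)/N}$ of $p$ everywhere. This is at most $\varepsilon/2$ for some $N\le(2K/\varepsilon)^C$. ∎

## 3. Application to Artificial Neural Networks

Call two sets $A,B\subset\mathbb R^n$ *separable* if some network is positive on $A$ and negative on $B$. A network takes finitely many values. So $P$ is a decision region exactly when $P$ and $\mathbb R^n\setminus P$ are separable. Classification within the cube corresponds to $A\cup B=I_n$.

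**Definition.** Two finite lists of flags, with repetitions allowed, are *balanced* if the following numbers agree for the two lists:

- for each flat $F$, the number of flags whose last half-flat spans $F$;
- for each half-flat $R$, the number of occurrences of $R$ minus the number of occurrences of $-R$.

**Theorem 2.** *Let $A$ and $B$ be disjoint unions of cells in $\mathbb R^n$. The following are equivalent.*

(i) *$A$ and $B$ are separable.*

(ii) *There is a labeling such that*

$$\Lambda(\Phi)\ge1\ \text{ for flags ending in }A,\qquad\Lambda(\Phi)\le-1\ \text{ for flags ending in }B.\tag{6}$$

(iii) *No nonempty list of flags ending in $A$ is balanced with a list of flags ending in $B$.*

*If these conditions hold and the forms have height at most $h$, then $h^C2^{Cm^n}$ nodes suffice. For sets given by Boolean formulas in rational linear inequalities, separability is decidable, and for fixed $n$ it is decidable in polynomial time.*

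**Proof.** Theorem 1(a), followed by scaling, shows that (i) implies (ii). Theorem 1(b) with $\varepsilon=1$ gives the converse.

Regard (6) as a system with one unknown for each flat and one for each pair $\pm R$. By Gordan's theorem [Sc], it is unsolvable exactly when a nontrivial nonnegative combination of the linear functions $\Lambda(\Phi)$ for $A$ and $-\Lambda(\Phi)$ for $B$ vanishes identically. The coefficients of the combination may be taken to be integers, and they are then the multiplicities of two balanced lists. Thus (ii) and (iii) are equivalent.

The system has at most $Cm^n$ unknowns. Each row of its augmented matrix has at most $n+3$ nonzero entries, all $\pm1$. If it is solvable, it has a solution whose nonzero coordinates are quotients of subdeterminants. By Hadamard's inequality these are bounded by $2^{Cm^n}$. Theorem 1(b) now gives the node count.

Finally, the at most $Cm^n$ flags can be listed by rational linear algebra. Formula (2) gives the signs at the end of each flag, and the Boolean formulas tell us whether it ends in $A$ or in $B$. The system (6) is then tested by polynomial time linear programming [Sc]. ∎

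We note three consequences.

First, the flats, the half-flats and the ends of flags can all be read from the set of sign vectors $(\operatorname{sgn}\ell_1(v),\dots,\operatorname{sgn}\ell_m(v))$, $v\in V$. Moving the hyperplanes while preserving these sign vectors, and their assignment to $A$ and $B$, cannot affect separability.

Second, every impossibility has a finite certificate, namely two balanced lists. These play the part of the annihilating measures in [C]. They are also an analog of the summability obstruction for Boolean threshold functions [E].

Third, suppose that $A$ and $B$ are unions of open cells and that a network has the correct signs almost everywhere on them. Then $A$ and $B$ are separable. Indeed, a flag ending at an open cell has $F_k=V$. The point $v_\eta$ in the proof of Theorem 1(a) then lies on none of the network's hyperplanes, so the network is constant near it and has the correct sign there.

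We can also compute the best uniform error for a decision function with any number of classes.

**Theorem 3.** *Let $X$ be a nonempty union of cells, and let $f:X\to\mathbb R$ be constant on each cell. Write $f(\Phi)$ for its value at the end of $\Phi$. Then*

$$\inf_G\,\sup_{x\in X}|G(x)-f(x)|=\min_\Lambda\,\max_{\Phi\text{ ending in }X}|\Lambda(\Phi)-f(\Phi)|.$$

**Proof.** The right side is a feasible linear program bounded below, so its minimum is attained. Parts (a) and (b) of Theorem 1 give the two inequalities. ∎

In the square, (6) can be solved by hand. Let $n=2$, and include the sides of $I_2$ among the lines. Divide the open cells in $I_2$ into two classes $A$ and $B$. Call a one-dimensional cell an *edge*, and call it a *border* if it has $A$ on one side and $B$ on the other. Around a vertex interior to the square, the open cells form sectors in opposite pairs. The following are the obstructions studied in [G] and [BKP].

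- An *inconsistent line* is a line containing two borders that have $A$ on different sides.
- A *bow tie* is an interior vertex with two opposite sectors in $A$ and two opposite sectors in $B$.
- A *critical cycle* is a cycle of lines $H_1\to H_2\to\dots\to H_1$. Here $H\to H'$ means that, at some interior vertex on both lines, the four sectors adjacent to $H$ belong to one class, while both edges of $H'$ are borders.

**Theorem 4.** *In this setting, $A$ and $B$ are separable if and only if there is no inconsistent line, no bow tie and no critical cycle. If they are separable and the forms have height at most $h$, then $(mh)^C$ nodes suffice.*

**Proof.** Absorb $s(V)$ into the labels of the vertices. A flag through a vertex $x$ and a line $H$ then has value $c_x\pm t_{x,H}+e\,w_H$. The sign $\pm$ specifies one of the two edges of $H$ at $x$, and $e=\pm1$ specifies a side of $H$. By scaling, it is enough to give these values the correct strict signs.

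Each $t_{x,H}$ occurs in at most four inequalities. Eliminating it leaves these conditions:

(α) If a border on $H$ has $A$ on side $e$, then $e\,w_H>0$.

(β) If the sector on side $e$ of one edge of $H$ at $x$ and the sector on side $e'$ of the other edge both lie in $A$, then $2c_x+(e+e')w_H>0$. If both lie in $B$, the inequality is reversed.

An inconsistent line contradicts (α). A bow tie contradicts (β) with $e'=-e$. If no line is inconsistent and $H\to H'$ at $x$, then (β) gives $|w_H|<|c_x|<|w_{H'}|$. So a critical cycle is impossible as well.

Conversely, suppose that there is no obstruction. Put $w_H=0$ for lines containing no border. Orient every other line so that $A$ is on the positive side of its borders. Give these lines distinct weights in $\{2,4,\dots,2m\}$, increasing along arrows. Then (α) holds.

At an interior vertex $x$, let $M_x$ be the largest weight of a line whose four adjacent sectors belong to one class, or $0$ if there is no such line. Put $c_x=M_x+1$ if two opposite sectors lie in $A$, put $c_x=-M_x-1$ if two opposite sectors lie in $B$, and put $c_x=0$ otherwise. This gives (β) for $e'=-e$.

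Now let $e'=e$. By symmetry suppose that the two sectors lie in $A$, and consider the two sectors on the other side of $H$.

- If both lie in $A$, then $c_x>w_H$.
- If exactly one does, then $e=1$ and $c_x>0$.
- If neither does, then $e=1$ and both edges are borders, so $w_H\ge M_x+2>|c_x|$.

In each case (β) holds. At a vertex on the boundary of the square, (β) imposes at most one inequality, which is met by one of the values $c_x=\pm(2m+1)$.

The resulting bounds on each $t_{x,H}$ are integers of size $O(m)$, so it can be chosen to be a half-integer of that size. Doubling all labels solves (6) with $W=O(m)$. Theorem 1(b) completes the proof. ∎

In the square, the weights only have to be put in the right order. In three dimensions a region can force one weight to be more than twice another. It can also turn a large ratio of weights into a large number of nodes.

**Theorem 5.** *For every $k\ge2$ there is a polyhedral set $P\subset I_3$, defined by $O(k)$ planes of height at most $k^C$, with the following properties.*

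(a) *$P$ is the decision region of a network with at most $2^{Ck}$ nodes.*

(b) *Every network whose decision region agrees with $P$ almost everywhere in $I_3$ has more than $2^k$ nodes.*

(c) *Two hidden layers of hard limiters implement $P$ with $O(k)$ nodes.*

**Proof.** We construct $P$ in $[-1,k^3+1]^3$. Rescaling to $I_3$ keeps the heights polynomial in $k$.

*The region.* Put $p_i=(i,i^2,i^3)$ for $0\le i\le k$, and read subscripts modulo $k+1$. Identify an affine function on $\mathbb R^3$ with the polynomial it induces on the curve $(z,z^2,z^3)$. Let

$$q_i=(z-i)(z-i-1)\quad(0\le i<k),\qquad q_k=z(z-k).$$

The plane $H_i=\{q_i=0\}$ contains $p_i$, $p_{i+1}$ and no other $p_j$. With $L=10k^2$, the functions

$$a=q_{i-1},\qquad b=Lq_i,\qquad c=L^2(z-i)^3$$

are affine coordinates centered at $p_i$. For a number $0<\gamma\le1$ chosen below, the *private planes* of $p_i$ are

$$a=\pm b,\quad a=\pm2b,\quad c=\pm b,\quad c=\pm2b,\quad c=0,\quad\pm a\pm b\pm c=\gamma.$$

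At $p_j$ with $j\ne i$, we have $|a|\le k^2$, $|b|\le Lk^2$ and $|c|\ge L^2$. Moreover, either $|b|\ge L$, or $b=0$ and $|a|\ge1$. So the two sides of each private equation differ by at least $1$ at $p_j$.

All gradients are polynomially bounded in $k$. Hence there are disjoint balls $U_j$, centered at $p_j$ and of radius $k^{-C}$, such that $U_j$ meets no private plane of another point and no $H_i$ except $H_{j-1}$ and $H_j$. In the coordinates of any other point, $|c|>2|b|$ throughout $U_j$. Choose $1/\gamma$ to be an integer, polynomially bounded in $k$, so that each octahedron

$$O_i=\{|a|+|b|+|c|<\gamma\}$$

lies in the ball concentric with $U_i$ of half its radius.

In the coordinates of $p_i$ define

$$S_i=\{b>0\}\cup\{|a|<-b,\ c>0\}\qquad(1\le i\le k).$$

In the coordinates of $p_0$ define

$$Q=\{|a|<b,\ |c|<b\},\qquad S_0=(\{b>0\}\setminus Q)\cup(-Q).$$

Let $P=\bigcup_i(S_i\cap O_i)$. It is a union of $O(k)$ convex sets, each defined by a bounded number of inequalities. This proves (c).

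*Proof of* (a). For $1\le i\le k$, let $\nu$ count the failures among the three inequalities $a<-b$, $-a<-b$ and $c>0$. Put

$$u_i=10^{i-1}\bigl(10[b>0]+[a>0]+1-3\nu\bigr).$$

Then $u_i\ge1$ on $S_i$ and $u_i\le-1$ elsewhere.

In the coordinates of $p_0$ let

$$\Delta(a,b)=\operatorname{sgn}(a-b)-\operatorname{sgn}(a-2b)+\operatorname{sgn}(a+2b)-\operatorname{sgn}(a+b),$$

$$\psi=\operatorname{sgn}(b)\min\Bigl\{1,\Bigl(2-\frac{\max(|a|,|c|)}{|b|}\Bigr)_+\Bigr\},$$

with $\psi=0$ when $b=0$. We have $\Delta(a,b)\operatorname{sgn}b\ge1$ if $0<|b|\le|a|\le2|b|$, and $\Delta(a,b)=0$ otherwise. Put

$$u_0=[b>0]-\tfrac12+10^k\bigl([a>0]-[a>b]+3\Delta(a,b)+3\Delta(c,b)-3\psi\bigr).$$

The expression multiplying $10^k$ is at most $-2$ on $Q$ and at least $2$ on $-Q$. Elsewhere it is zero or has the sign of $b$. So $u_0\ge\frac12$ on $S_0$ and $u_0\le-\frac12$ elsewhere.

Subtract from each $u_i$ the product of $1+\sup|u_i|$ and the number of failures among the eight inequalities defining $O_i$, and keep the same name. Now $u_i\ge\frac12$ on $S_i\cap O_i$ and $u_i\le-\frac12$ elsewhere.

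The term $10^i[q_i>0]$ occurs in both $u_i$ and $u_{i+1}$. Let $u$ be the sum of all the $u_i$, with each of these shared terms counted only once. Every other nonconstant term comes from a private plane or from $\psi$, and $\psi=0$ on $U_j$ for $j\ne0$. Hence $u-u_j$ equals a constant $\kappa_j$ on $U_j$.

Choose functions $0\le\chi_j\le1$, supported in $U_j$, equal to $1$ on $O_j$, and with Lipschitz constants at most $k^C$. With $M=1+\sup|u|+\max|\kappa_j|$, put

$$\tilde u=u-M+\sum_j(M-\kappa_j)\chi_j.$$

On $U_j$ we have $\tilde u\le u_j$, with equality on $O_j$. Outside the balls, $\tilde u\le-1$. Thus $\tilde u\ge\frac12$ on $P$ and $\tilde u\le-\frac12$ off $P$.

Apart from $O(k)$ nodes, $\tilde u$ is a combination of $\psi$ and the $\chi_j$ with coefficients bounded by $2^{Ck}$. Lemma 1 with $d=3$ applies to $\psi$. Lemma 1 with $d=4$ applies to the odd homogeneous extension of each compactly supported $\chi_j$. So a network with at most $2^{Ck}$ nodes is within $\frac14$ of $\tilde u$ on all of $\mathbb R^3$. This proves (a).

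*Proof of* (b). Let $G$ be such a network, with $N$ nodes. After subtracting a small constant, which introduces no new plane, we may assume that it never vanishes. Off its planes we can write

$$G=\text{const}+\sum_Hw_H\operatorname{sgn}\ell_H,$$

with at most $N$ distinct planes $H=\{\ell_H=0\}$. Take $\ell_{H_i}=q_i$, and write $w_i$ for the weight of $H_i$, which is $0$ if that plane is absent. We evaluate $G$ only off its planes and off the boundary of $P$. At such points its sign is correct.

Let $1\le i\le k$, and use the coordinates of $p_i$. Let $T(a,b)$ be the sum of the terms whose planes contain the line $a=b=0$. This function is odd and positively homogeneous of degree zero. Choose two points of that line in $O_i$, one with $c>0$ and one with $c<0$, that lie on none of the remaining planes. Near them $G$ equals $\kappa'+T$ and $\kappa''+T$, respectively, for some constants $\kappa',\kappa''$.

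The one-sided limits of $T$ have the form $T(1,0\pm)=\xi\pm w_i$ and $T(0\pm,-1)=\zeta\pm w_{i-1}$. At the first point, the directions $(\pm1,0-)$ lie outside $P$ and the directions $(0\pm,-1)$ lie inside. Therefore

$$\kappa'\pm\xi-w_i<0,\qquad\kappa'+\zeta-|w_{i-1}|>0.$$

At the second point, $(0\pm,-1)$ lie outside and $(0\pm,1)$ lie inside. Therefore

$$\kappa''+\zeta+|w_{i-1}|<0<\kappa''-\zeta-|w_{i-1}|.$$

These give $\zeta<-|w_{i-1}|$ and $w_i>\kappa'>2|w_{i-1}|$. Consequently

$$w_k>2^k|w_0|.\tag{7}$$

Now use the coordinates of $p_0$. Near $p_0$ we have $G=\kappa+T$, where $T$ now collects the planes through $p_0$. By homogeneity, $\kappa+T$ has the signs prescribed by $S_0$ at generic points of the whole space. On the plane $b=1$, with coordinates $\omega=(a,c)$, write

$$T(\omega)=w_0+\sum_\theta T_\theta(\omega),$$

where each of the at most $N$ functions $T_\theta$ collects one class of parallel lines.

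A generic point outside the square $[-1,1]^2$ lies in $S_0$, and its antipode in $\mathbb R^3$ does not. So $T>|\kappa|$ there. Let $\omega$ lie on none of the lines, and let $e$ be a nonzero vector parallel to the class $\theta$. For large $\lambda$, the terms of every other class have opposite values at $\omega+\lambda e$ and $\omega-\lambda e$. Hence

$$w_0+T_\theta(\omega)=\tfrac12\bigl(T(\omega+\lambda e)+T(\omega-\lambda e)\bigr)>|\kappa|.$$

Taking $e$ parallel to no class gives $w_0>|\kappa|$ in the same way. It follows that $\kappa+T(\omega)>-Nw_0$ at every generic $\omega$.

Inside the square, $\kappa+T$ is negative, and it jumps by $2w_k$ across the line $a=0$. So it is less than $-2w_k$ at some generic point. Thus $Nw_0>2w_k$, and (7) gives $N>2^{k+1}$. ∎

In particular, the polynomial time test of Theorem 2 cannot be turned into a polynomial time procedure that writes down the network, even for $n=3$.

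## 4. Results for Other Activation Functions

The criterion applies to a wide class of discontinuous activations, provided that we ask for a positive margin.

**Theorem 6.** *Let $\tau:\mathbb R\to\mathbb R$ be right continuous, with finite left limits and at least one discontinuity. Sums (1) formed with $\tau$ have the same uniform closure on $I_n$ as those formed with $\sigma$. In particular, let $A,B\subset I_n$ be disjoint unions of cells. Some sum formed with $\tau$ is at least $1$ on $A$ and at most $-1$ on $B$ if and only if (6) is solvable.*

**Proof.** On a compact interval, $\tau$ is a uniform limit of right continuous step functions, and these are linear combinations of hard limiters. Conversely, if $\tau$ jumps at $\theta$, then

$$\frac{\tau(\theta+z/\lambda)-\tau(\theta-)}{\tau(\theta)-\tau(\theta-)}\to\sigma(z)\qquad\text{as }\lambda\to+\infty,$$

uniformly for bounded $z$. Constants are available because $\tau$ is not identically zero. The closures therefore agree, and Theorem 2 gives the last assertion. ∎

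The criterion also tells us when the exceptional set in Cybenko's results can be shrunk without adding nodes, for all sigmoidal activations at once. Recall that $\tau$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

**Theorem 7.** *Let $A,B\subset I_n$ be disjoint unions of open cells. The following are equivalent.*

(i) *The system (6) is solvable.*

(ii) *There is an $N$ such that, for every measurable sigmoidal $\tau$ and every $\varepsilon>0$, some $N$-term sum formed with $\tau$ is positive on $A$ and negative on $B$ outside a set of measure less than $\varepsilon$.*

(iii) *Statement* (ii) *holds for the single activation $\tau=\sigma$.*

**Proof.** In any network we may take the vectors $(y_j,\theta_j)$ to have length one. If (i) holds, take a separating network and replace $\sigma(z)$ by $\tau(\lambda z)$. As $\lambda\to+\infty$ the sums converge to that network almost everywhere, which gives (ii). Clearly (ii) implies (iii).

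Assume (iii), and take $N$-node networks whose exceptional sets have measures tending to zero. There are only finitely many functions $z\mapsto\operatorname{sgn}\sum\alpha_jz_j$ on $\{0,1\}^N$. After passing to a subsequence, we may therefore keep the $\alpha_j$ fixed and assume that each $(y_j,\theta_j)$ converges. The networks then converge almost everywhere to a network that has the correct signs almost everywhere on $A\cup B$. The third consequence noted after Theorem 2 gives (i). ∎

## 5. Summary

The decision regions of networks with one hidden layer of hard limiters are exactly the polyhedral sets $P$ for which (6) is solvable with $A=P$ and $B=\mathbb R^n\setminus P$. Although such a network may need exponentially many auxiliary hyperplanes, its existence is decided by the combinatorial pattern of the given ones. Table 1 places the results beside the closest earlier work.

**Table 1.** One hidden layer of hard limiters.

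| Regions | Result | References |
|---|---|---|
| Measurable, in $I_n$ | Classification outside a set of small measure | [C] |
| Bounded, planar, lines in general position | Exact criterion | [G] |
| Planar, near a point or near infinity | Local criteria, and a nonlocal obstruction | [BKP] |
| All polyhedral sets in $\mathbb R^n$ | Exact criterion; polynomial time test for rational data and fixed $n$ | Theorem 2 |
| Polyhedral, in $I_2$, boundaries ignored | Three obstructions; otherwise $(mh)^C$ nodes suffice at height $h$ | Theorem 4 |
| Explicit sets in $I_3$ with $O(k)$ planes | Implementable, with least size $2^{\Theta(k)}$ | Theorem 5 |

Cybenko expected very large node counts because of the curse of dimensionality. For exact classification, Theorem 5 shows that they occur already in dimension three.

Two questions remain. For fixed $n\ge3$ and forms of polynomial height, the worst case over implementable regions lies between $2^{\Omega(m)}$ nodes (take cylinders over the sets of Theorem 5) and $2^{O(m^n)}$ nodes, and we do not know the correct exponent. We also have not characterized the exact decision regions of a given continuous sigmoidal activation.
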